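# Outward Influence of All Seed Sets: Sparsifiers of Size $n^{3/2}$ and a Matching Lower Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

The *outward influence* of a seed set is the expected number of other nodes that it activates. Under the independent cascade model it is a nonlinear relative of the cut function, so one may hope that a nearly linear number of edges preserves it for all seed sets of an undirected network. We show that the right number is $n^{3/2}$.

Every undirected network with polynomially bounded transmission rates has a reweighted subnetwork of $\tilde O(n^{3/2}/\epsilon^3)$ arcs that preserves all $2^n$ outward influences, up to a factor $1\pm\epsilon$ in the rates and in the value. Conversely, any data structure needs $\Omega(n^{3/2})$ bits, even for a constant-factor approximation. For ordinary influence spread in directed networks of total edge probability $M\ge n$, we show that the right size is $n^{1\pm o(1)}\sqrt M$.

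## 1 Introduction

Seeding a campaign or locating a well-contained community requires comparing the cascades of many seed sets. It is attractive to run such a search on a sparse substitute for the network. The search chooses its seed sets after seeing the substitute, so the substitute must be accurate for all of them at once.

Nguyen, Nguyen, Vu and Dinh [1] introduced outward influence and showed how to estimate it for one seed set $S$. They factor it as $\beta_0\cdot\mathbb E[Y^{(S)}]$. Here $\beta_0$ is the probability that the cascade leaves $S$, and $Y^{(S)}$ is the number of new nodes given that it does. If edge probabilities are written as $1-e^{-q_e}$, then $\beta_0=1-e^{-\mathrm{cut}_q(S)}$. A cut sparsifier [2] with $\tilde O(n)$ edges therefore preserves the first factor for every $S$. *How much of the network must be kept to preserve the whole product?*

For undirected networks, we know of no earlier bound between the trivial $\Omega(n)$ and $\tilde O(n^2)$. We prove the following.

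- Outward influence in undirected networks needs $\Omega(n^{3/2})$ bits, for any constant approximation factor (Theorem 1).
- A subnetwork of $\tilde O(n^{3/2}/\epsilon^3)$ arcs suffices (Theorem 3). This is the main result.
- Influence spread in directed networks of total probability $M\ge n$ needs $n^{1-o(1)}\sqrt M$ bits, and $\tilde O(n\sqrt M/\epsilon^3)$ arcs suffice. Even undirected networks need $n^{4/3-o(1)}$ bits (Theorems 2 and 4).

Our guarantee places the sparsifier between slightly slowed and slightly accelerated copies of the network. This gives plain relative error when cascades have bounded average depth, and the $n^{3/2}$ lower bound already holds at depth three. We do not claim plain relative error for arbitrarily deep cascades. The sparsifier may treat the two directions of an edge differently.

**Organization.** Section 2 gives definitions and lower bounds. Section 3 presents the sampling step, Section 4 the tools for controlling all seed sets, and Section 5 the sparsifiers. Related work and conclusions follow. The longer proofs are in the appendix.

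## 2 Definitions and Properties

### 2.1 Independent Cascade Model

A network on a set $V$ of $n\ge2$ nodes assigns a *rate* $q_e\ge0$ to each ordered pair $e$. Its arcs are the pairs of positive rate, and they are independently *live* with probability $1-e^{-q_e}$. Let $h_q(A,t)$ be the probability that a live path leads from $A$ to $t$. Outward influence and influence spread are
$$F_q(S)=\sum_{t\notin S}h_q(S,t),\qquad I_q(S)=|S|+F_q(S).$$
The *total probability* of the network is $\sum_e(1-e^{-q_e})$.

The network is *undirected* if $q_{uv}=q_{vu}$. The two arcs of an edge may then share one coin without changing $h_q$, because a search from $A$ examines each edge at most once. We also use Harris's inequality [3]: increasing events of independent coins are positively correlated.

### 2.2 Sparsifiers and Sketches

Throughout, $0<\epsilon\le1/2$.

**Definition 1 (Sparsifier).** An *$\epsilon$-sparsifier for $F$* is a network $\hat q$ on a subset of the arcs of $q$ such that, for all $S\subseteq V$,
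$$(1-\epsilon)F_{(1-\epsilon)q}(S)\le F_{\hat q}(S)\le(1+\epsilon)F_{(1+\epsilon)q}(S).$$

**Definition 2 (Sketch).** An *$\alpha$-sketch for $F$* is a bit string from which a fixed decoder returns, for every $S$, a number in $[F_{q/2}(S)/\alpha,\ \alpha F_{2q}(S)]$.

Both definitions also apply to $I$. For the cut function, Definition 1 is the usual cut guarantee, up to rescaling $\epsilon$.

A network has *depth at most $D$* if, for every $S$, the expected sum of the activation rounds of the activated nodes is at most $D\cdot F(S)$. Seeds have round $0$.

**Lemma 1.** *If $(1+\epsilon)q$ has depth at most $D$, where $1\le D\le1/\epsilon$, then an $\epsilon$-sparsifier satisfies $F_{\hat q}(S)=(1\pm O(D\epsilon))F_q(S)$ for all $S$.*

*Proof.* Let $a=(1-\epsilon)/(1+\epsilon)$. Passing from $(1+\epsilon)q$ to $(1-\epsilon)q$ keeps each live arc with probability at least $a$. A node activated in round $d$ thus stays active with probability at least $a^d$. Jensen's inequality gives $F_{(1-\epsilon)q}\ge a^DF_{(1+\epsilon)q}$. ∎

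### 2.3 Hardness of Sketching

In directed networks, outward influence needs $\Omega(n^2)$ bits, just as cuts do. If all arcs lead from $V_1$ to $V_2$, then $F(\{u\}\cup V_2\setminus\{v\})$ is positive exactly when $(u,v)$ is an arc. The undirected case is the interesting one.

We use a packing argument. By the Gilbert–Varshamov bound, there are $2^{\Omega(\ell)}$ strings of $\ell$ bits at pairwise distance at least $\ell/4$. Any two can be ordered so that at least $\ell/8$ positions are 1 in the first and 0 in the second. Suppose their networks $q,q'$ always admit a set $S$ with
$$F_{q/2}(S)>\alpha^2F_{2q'}(S).\tag{1}$$
Then all the sketches differ, and one of them has $\Omega(\ell)$ bits.

**Theorem 1.** *For integers $1\le\alpha\le\sqrt n/30$, an $\alpha$-sketch for the outward influence of undirected networks needs $\Omega(n^{3/2}/\alpha)$ bits. This holds for networks of depth at most 3 with rates in $\{0,n^{-8},1\}$.*

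*Proof.* Put $p=n^{-8}$, $N=\lfloor n/2\rfloor$, $k=\lfloor\sqrt n/(30\alpha)\rfloor$ and $W=400\alpha^2k$, so that $kW\le n/2$. Take $N$ plain nodes and $k$ stars of $W$ nodes each, and pad with isolated nodes. Star edges have rate 1. A string of $kN$ bits says which center–plain pairs are joined, at rate $p$.

For two strings of the packing, some center $t$ has at least $N/8$ plain neighbors in $q$ that are not its neighbors in $q'$. Let $S$ consist of these nodes and all the other stars. In $q/2$, the center $t$ is activated with probability at least $pN/32$, and then so is a third of its star in expectation. Hence $F_{q/2}(S)\ge pNW/96$.

In $2q'$, the expected number of plain nodes activated directly is at most $2pkN$. Any further activation passes through $t$, which is reached with probability at most $2pkN\cdot2p$. So $F_{2q'}(S)\le2pkN(1+2pn)\le4pkN$, and (1) holds.

It remains to bound the depth, at any rate multiplier in $[1/2,2]$. An activation after round 2 needs two live center–plain edges. This event contributes at most $n^2(2pn^2)^2\le p/3$ to the expected sum of rounds, while every nonzero outward influence is at least $p/3$. ∎

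This proof switches stars off by making them seeds, which costs little only because seeds are not counted. Influence spread needs a different construction.

**Theorem 2.** *Fix $\alpha\ge1$. An $\alpha$-sketch for influence spread needs*

1. *$n^{1-o(1)}\sqrt M$ bits on directed networks of total probability at most $M$, for $n\le M\le n^2$;*
2. *$n^{4/3-o(1)}$ bits on undirected networks.*

Table 1 collects the parameters of the upper bounds, where $c$ and $c'$ are large absolute constants. A quantity is *negligible* if it is at most $(nU/\epsilon)^{O(1)}\sqrt\zeta$, with an exponent independent of $c$.

**Table 1: Notation**

| Notation | Description |
|---|---|
| $U\ge1$ | Nonzero rates are at least $1/U$ (assumed only for outward influence) |
| $L,\ \zeta$ | $L=\lceil c\ln(nU/\epsilon)\rceil$ and $\zeta=e^{-L}$ |
| $\eta$ | $\epsilon/(100L^2)$ |
| $\lambda$ | $c'L^2/(\epsilon\eta^2)=O(L^6/\epsilon^3)$ |
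| $B$ | A trade-off parameter, at least $16/\epsilon$ |

## 3 Sparsification via Importance Sampling

**General idea.** We resample the arcs leaving one node $u$ at a time. They affect a target $t$ only through their total rate into the set $C_t$ of nodes that can reach $t$. If many kept arcs share this rate, it is concentrated, whatever the seed set. We choose the sampling probabilities so that each arc escapes this argument for at most $B$ targets in expectation, which costs about $n^2/B$ arcs. Controlling the remaining error costs about $nB$ arcs. The two costs balance at $B=\sqrt n$.

We maintain two *hybrid* networks $\mathcal H^s$, one for each sign $s=\pm1$. In $\mathcal H^s$, an unprocessed arc has rate $(1+s\epsilon)q_e$ and a processed arc has its final rate $\hat q_e$.

> **Algorithm 1: Resample$(u,E_u,\tau)$**
>
> **Input:** a set $E_u$ of unprocessed arcs leaving $u$, and a number $\tau\ge1$.
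>
> 1. For $C\subseteq V$, let $q(C)$ be the sum of $q_e$ over the arcs of $E_u$ that end in $C$. Let $C_t^s$ be the random set of nodes that reach $t$ in $\mathcal H^s$ with $E_u$ deleted.
> 2. For each $s$, $t$ and $e=(u,v)\in E_u$, put
> $$\rho_e^s(t)=\zeta+\mathbb E\Big[\frac{q_e}{q(C_t^s)};\ v\in C_t^s\Big],\qquad x_e^s(t)=\zeta+q_e\Pr[v\in C_t^s,\ q(C_t^s)\le1].$$
> 3. With $x^s(t)=\sum_ex_e^s(t)$, put
> $$\pi_e=\min\Big\{1,\ \lambda\tau Bq_e+\frac\lambda B\sum_{s,t}\Big(\rho_e^s(t)+\frac{x_e^s(t)}{x^s(t)}\Big)\Big\}.$$
> 4. Independently, let $\xi_e=1/\pi_e$ with probability $\pi_e$, and $\xi_e=0$ otherwise. Give $e$ the rate $\hat q_e=\xi_eq_e$ in both hybrids.

Since $\sum_e\rho_e^s(t)\le2$, the expected number of arcs kept is at most
$$\sum_{e\in E_u}\min\{1,\lambda\tau Bq_e\}+6\lambda n/B.\tag{2}$$

Each score in step 2 is $\zeta$ plus the mean of a $[0,1]$ variable. Hence $\mathrm{poly}(1/\zeta)$ simulations give probabilities between $\pi_e$ and $O(\pi_e)$, except with negligible probability. This suffices, because our proofs allow any larger probabilities fixed before the coins are tossed.

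For a fixed sign $s$, define
$$X_e=(s+\epsilon/8)(\xi_e-1)-\epsilon/4.$$
It has mean $-\epsilon/4$ and satisfies $|X_e|\le2/\pi_e$. The next lemma bounds the effect of a call by a linear form in these variables.

**Lemma 2.** *Let $h$ and $h'$ refer to $\mathcal H^s$ before and after a call. There are numbers $b_{e,t}(A)\ge0$ and, for each arc, at most $B$ targets called* sharp*, all fixed before the coins. There are also errors $r_t\ge0$ with $\mathbb E r_t\le3n\zeta$. For all $A$ and $t$,*
$$s\,\big(h'(A,t)-h(A,t)\big)\le r_t+\sum_{e\in E_u}b_{e,t}(A)\,q_eX_e.\tag{3}$$
*Moreover, with $a_{e,t}=b_{e,t}(A)\,q_e/\pi_e$:*

- *(a) $\sum_ta_{e,t}\le1/(\lambda\tau)$, and $a_{e,t}\le b_{e,t}(A)/(\lambda\tau B)$.*
- *(b) If $t$ is not sharp for $e$, then $a_{e,t}\le(3h(A,t)+n\zeta)/\lambda$.*
- *(c) $b_{e,t}(A)$ is at most the probability that $A$ reaches $t$ in $\mathcal H^s$ when $e$ is forced to be live.*

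## 4 Concentration over All Seed Sets

### 4.1 Tests with Short Names

A *pass* consists of $n$ calls, one for each node, with a common $\tau$. Fix a pass and a sign. A *test with bound $\Delta$* is a rule that fixes each coefficient $c_e\ge0$ before the coins of the call containing $e$. A coefficient with $c_eq_e/\pi_e>\Delta$ is replaced by zero. The *value* of the test is $\sum_ec_eq_eX_e$.

**Lemma 3.** *Fix any assignment of tests, with their bounds, to bit strings. With probability at least $1-\zeta$, every test named by a string of $k\ge L$ bits has value at most $16\Delta k/\epsilon$.*

For influence spread, we can name $S$ by listing it, since $I(S)\ge|S|$. For outward influence, the length of the name must scale with $F(S)$, which can be far smaller than $|S|$. The rest of this section constructs such names for undirected $q$.

### 4.2 Connection Times

Let each edge $e$ appear at an independent exponential time of rate $q_e$. Let $T_e$ be the first time at which its endpoints are connected. Choose $\tau_e$ with $\Pr[T_e\le\tau_e]\in[1/2,3/4]$, which can be done by simulation. We have $\tau_e\le2/q_e\le2U$.

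Edge $e$ merges two components at rate $q_e$ until time $T_e$, and there are fewer than $n$ merges. Thus $\sum_eq_e\mathbb ET_e\le n$, and
$$\sum_eq_e\tau_e\le4n.\tag{4}$$
Splitting time into $2L$ independent intervals also gives
$$\Pr[T_e>2L\tau_e]\le\zeta.\tag{5}$$

### 4.3 Surrogate Seed Sets

Fix $\tau\ge1$, a power of two, and a sign $s$. A network on the arcs of $q$ is *admissible* if it has rate $(1+s\epsilon)q_e$ on both arcs of every edge with $\tau_e>\tau$. Its other rates are arbitrary and may be infinite.

Draw independent undirected *pilot graphs* $g_1,g_2,\dots$ with rates $q/2$. They are used only in the analysis. Put $G_J=g_1\cup\dots\cup g_J$ and $J_0=4L\tau$. We condition throughout on the event that $G_{J_0}$ connects the endpoints of every edge with $\tau_e\le\tau$. By (5), it has probability at least $1/2$. Four pilot graphs together have rates $2q$, which gives the following fact.

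**Domination.** Given $G_{J_0}$, its union with four fresh pilot graphs connects a given set to a given node with at least the probability that any admissible network does.

Fix $S$ and put $\sigma=F_{q/2}(S)$. Define
$$Q_J=\{(i,v):\ i\le J,\ v\notin S,\ v\text{ is connected to }S\text{ in }g_i\}.$$
For fixed $J$ we have $\mathbb E|Q_J|\le2J\sigma$. A component is *split* if it meets both $S$ and $V\setminus S$.

The surrogate for $S$ is built in three steps.

1. Choose $j$ uniformly from $\{0,\dots,\lceil1/\eta\rceil-1\}$, and put $J=J_0+4j$.
2. Let $Z=Z_j$ be the union of the components of $G_J$ contained in $S$.
3. Put each $v\notin S$ in a set $S_1$ independently, with probability $1-\exp(-(1+s\epsilon)\sum_{x\in Z}q_{xv})$. The surrogate is $A=(S\setminus Z)\cup S_1$.

Thus the seeds in $Z$ are replaced by a sample of their first round, in the spirit of the merged neighborhood of [1].

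**Lemma 4.**

- *(a) The pilot graphs and $Q_J$ determine the split components of $G_J$ and their intersections with $S$. This holds for every $J$.*
- *(b) The pilot graphs, $J$, $Q_J$ and $S_1$ determine $A$. The number $k_A=|Q_J|+|S_1|$ is positive when $A\ne\emptyset$, and $\mathbb Ek_A=O(\tau\sigma/\eta)$.*
- *(c) In every admissible network, $h(S,t)\le\mathbb E\,h(A,t)\le(1+\eta)h(S,t)$ for all $t\notin S$.*

## 5 Sparsifiers for All Seed Sets

### 5.1 Outward Influence

Call an edge *tight* if $\tau_e\le1/(4L)$. The *class* of any other edge is the least power of two $\tau\ge\max\{1,\tau_e\}$. It satisfies $\tau\le4L\tau_e$, and there are at most $L$ classes.

> **Algorithm 2: Outward influence sparsifier**
>
> 1. Set $B=\sqrt n$. If $B<16/\epsilon$, return $q$.
> 2. In both hybrids, replace the tight edges by a spanning forest of them, with rate $L$ in each direction.
> 3. For each class $\tau$ in increasing order, run one pass. At node $u$, the set $E_u$ consists of the arcs of class $\tau$ leaving $u$.
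> 4. Return the common final hybrid $\hat q$.

Because of the order in step 3, every hybrid of a pass is admissible for that pass.

**Lemma 5.** *Fix a pass and a sign $s$. Let $F_0$ and $F_n$ be the outward influences of $\mathcal H^s$ before and after the pass. With probability at least $1-2\sqrt\zeta$, the following holds for all $S$. If $s=+1$, then*
$$F_n(S)\le(1+14L\eta)F_0(S)+4\eta F_{q/2}(S).$$
*If $s=-1$, the same holds with $F_0$ and $F_n$ interchanged.*

**Theorem 3.** *Let $q$ be undirected, with nonzero rates at least $1/U$. With probability at least $0.9$, Algorithm 2 returns an $\epsilon$-sparsifier for outward influence with*
$$O\big(n^{3/2}\epsilon^{-3}\log^7(nU/\epsilon)\big)$$
*arcs. It runs in time $\mathrm{poly}(nU/\epsilon)$.*

*Proof.* If step 1 returns, then $n^2\le16n^{3/2}/\epsilon$ and we are done. Otherwise, (2) and (4) bound the expected size by $O(\lambda L(nB+n^2/B))=O(\lambda Ln^{3/2})$. Markov's inequality gives the stated size.

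Fix $S$ and let $\sigma=F_{q/2}(S)$. If $\sigma=0$, no arc leaves $S$ and all outward influences of $S$ vanish. Otherwise $\sigma\ge1/(3U)$, so negligible terms are much smaller than $\eta\sigma$.

Compare each hybrid with the network in which all tight edges are always live. Their outward influences differ negligibly before step 2, by (5). They also differ negligibly after it, since each forest edge fails with probability $\zeta$. Applying Lemma 5 to all passes now gives
$$F_{\hat q}(S)\le e^{14L^2\eta}\big(F_{(1+\epsilon)q}(S)+5L\eta\sigma\big),\qquad F_{(1-\epsilon)q}(S)\le e^{14L^2\eta}\big(F_{\hat q}(S)+5L\eta\sigma\big).$$
The theorem follows from $\sigma\le F_{(1-\epsilon)q}(S)$ and $\eta=\epsilon/(100L^2)$. ∎

Capping the final rates at $L$ and rounding them down to multiples of $\zeta$ changes every value negligibly. So $O(L)$ bits per arc suffice, and Theorems 1 and 3 match up to logarithmic factors for constant $\epsilon$. By Lemma 1, they also match for plain relative error on networks whose depth is polylogarithmic for all rate multipliers in $[1,2]$.

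### 5.2 Influence Spread

Adding $|S|$ shows that the sparsifier of Theorem 3 also preserves influence spread. For spread alone, symmetry can be replaced by a bound on the total probability.

**Theorem 4.** *Every directed network of total probability at most $M$ has an $\epsilon$-sparsifier for influence spread with $O(n\sqrt M\,\epsilon^{-3}\log^6(n/\epsilon))$ arcs.*

*Proof.* Use $U=1$ in the definition of $L$, and let $B=n/\sqrt M$. If $B<16/\epsilon$, keep all arcs. Otherwise run a single pass over all arcs with $\tau=1$. Since $\min\{1,q_e\}\le2(1-e^{-q_e})$, the expected size is $O(\lambda(BM+n^2/B))=O(\lambda n\sqrt M)$ by (2).

For $S\ne\emptyset$, take the test $c_e=\sum_tb_{e,t}(S)$. It has bound $1/\lambda$ by Lemma 2(a), and a name of $O(L|S|)$ bits. The errors $r_t$ have a negligible sum with high probability, by Markov's inequality. Summing (3) and applying Lemma 3, we get, for both signs and all $S$,
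$$s\big(I_{\hat q}(S)-I_{(1+s\epsilon)q}(S)\big)\le O\Big(\frac{L|S|}{\epsilon\lambda}\Big)+\text{negligible}\le\epsilon|S|.$$
Every influence spread of $S$ is at least $|S|$. ∎

For example, every weighted cascade network has $M\le n$, so it has a spread sparsifier with $\tilde O(n^{3/2}/\epsilon^3)$ arcs.

## 6 Related Work

Reverse reachable sets such as $C_t$ come from Borgs et al. [4]. Influence oracles [5, 6] answer each fixed query with high probability, and a union bound over all seed sets costs them another factor of $n$. Sparsification of influence and contact networks has been studied empirically [7, 8]. Feng, Fu and Guo [9] contract highly connected parts of an undirected network to reduce its total probability to $\tilde O(n)$. Our treatment of tight edges follows that idea, which by itself does not bound the number of edges.

Sums of monotone submodular functions can be reduced to $\tilde O(n)$ terms [10], and sums of general nonnegative ones to $\tilde O(n^2)$ terms [11]. For influence, a term is a reverse reachable set with up to $n$ nodes, so neither result gives subquadratic space. Chierichetti et al. [12] prove a quadratic lower bound for accurately sketching neighborhood sizes, including outer neighborhoods in undirected graphs. These correspond to deterministic cascades stopped after one round. Theorem 3 shows that undirected cascades run to completion are more compressible.

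The counting of cuts by connectivity class goes back to [2, 13], and martingale analyses of repeated sparsification appear in [14]. Theorem 1 adapts the heavy-forward, light-backward pattern used for balanced directed cuts [15], with stars supplying the imbalance. Theorem 2 modifies the midpoint construction of induced matchings by Alon, Moitra and Sudakov [16]. Induced matchings were used for hypergraph cut lower bounds in [17].

## 7 Conclusion

In an undirected network, nearly linear space records how likely a cascade is to leave each seed set. Recording how far it then spreads takes $\tilde\Theta(n^{3/2})$. Two questions remain. We do not know whether Theorem 3 holds without perturbing the rates when cascades are deep. We also do not know the exponent for undirected influence spread, which lies between $4/3$ and $3/2$.

## Appendix

### Proof of Lemma 2

We drop the superscript $s$ and put $\gamma=1/(\lambda\tau B)$. If $\pi_e<1$, then $q_e/\pi_e\le\gamma$. Say that a set $C$ *exposes* $e=(u,v)$ if
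$$v\in C,\qquad\pi_e<1,\qquad q_e/\pi_e>q(C)/\lambda.$$
This forces $q(C)<\lambda\gamma\le\epsilon/16$.

**A fixed set $C$.** Write $q(C)=y=y_1+y_2$, where $y_2$ comes from the exposed arcs. Write $\hat y=\hat y_1+\hat y_2$ for the corresponding resampled rates. The random terms of $\hat y_1$ are at most $y/\lambda$. By Bernstein's inequality,
$$|\hat y_1-y_1|\le\epsilon y/4$$
except with probability $2e^{-\epsilon^2\lambda/48}$. The terms of $\hat y_2$ are at most $\gamma$, and its mean is below $\lambda\gamma$. So $\hat y_2\le2\lambda\gamma$ except with probability $e^{-\lambda/3}$. Call $C$ *exceptional* if either bound fails. This has probability at most $\zeta$.

Let $y'=(1+s\epsilon)y$. We claim that every non-exceptional $C$ satisfies
$$s\big[(1-e^{-\hat y})-(1-e^{-y'})\big]\le\sum_{e\text{ exposed by }C}q_eX_e.\tag{6}$$
If no arc is exposed, then $s(\hat y-y')\le0$ and (6) is immediate.

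Otherwise $\hat y,y'\le\epsilon/4$. On this range, $0\le z-(1-e^{-z})\le\epsilon z/8$. The left side of (6) is therefore at most
$$s(\hat y-y)-\epsilon y+\tfrac\epsilon8(\hat y+y').$$
Substitute $s(\hat y_1-y_1)\le\epsilon y/4$, $\ \hat y\le\frac98y+(\hat y_2-y_2)$ and $y'\le\frac32y$. The result is at most
$$(s+\epsilon/8)(\hat y_2-y_2)-\tfrac{27}{64}\epsilon y,$$
which proves (6).

**Averaging over $C_t$.** Sample $\mathcal H^s$ with $E_u$ deleted. Let $\mathcal P$ be the event that $A$ reaches $u$ but does not reach $t$. A simple path uses at most one arc of $E_u$, so
$$h(A,t)=\Pr[A\cap C_t\ne\emptyset]+\mathbb E\big[1-e^{-(1+s\epsilon)q(C_t)};\ \mathcal P\big].$$
The same formula gives $h'$, with the resampled rates. Define
$$b_{e,t}(A)=\Pr[\mathcal P\text{ holds and }C_t\text{ exposes }e],\qquad r_t=3n\Pr[C_t\text{ is exceptional}\mid\xi].$$
The two sides of (6) always differ by at most $1+2n\gamma\le3n$. Averaging (6) therefore gives (3), and $\mathbb Er_t\le3n\zeta$.

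**The three properties.** Property (c) holds because the event defining $b_{e,t}$ provides paths from $A$ to $u$ and from $v$ to $t$.

The event $C_t=C$ depends only on arcs with heads in $C$. On $\mathcal P$, a path from $A$ to $u$ uses none of them. Hence
$$b_{e,t}(A)\le h(A,u)\Pr[C_t\text{ exposes }e].\tag{7}$$

If $\pi_e=1$, then $b_{e,t}=0$ and we declare no target sharp. So assume $\pi_e<1$. Exposure implies $q_e/q(C_t)>\pi_e/\lambda\ge\sum_{t'}\rho_e(t')/B$. By Markov's inequality, $\sum_t\Pr[C_t\text{ exposes }e]\le B$. Together with $q_e/\pi_e\le\gamma$, this gives (a).

Declare $t$ sharp for $e$ if $x_e(t)/x(t)>\pi_e/\lambda$. By the definition of $\pi_e$, there are at most $B$ such targets. For any other target, (7) gives
$$a_{e,t}\le h(A,u)\,x_e(t)/\pi_e\le h(A,u)\,x(t)/\lambda.$$
Since $z\le3(1-e^{-z/2})$ on $[0,1]$,
$$x(t)\le n\zeta+\mathbb E[q(C_t);\ q(C_t)\le1]\le n\zeta+3h(\{u\},t).$$
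Harris's inequality gives $h(A,u)\,h(\{u\},t)\le h(A,t)$, and (b) follows. ∎

### Proof of Lemma 3

Put $\beta=\epsilon/(8\Delta)$ and $Y_e=c_eq_e(s+\epsilon/8)(\xi_e-1)$. Given the past, $Y_e$ has mean zero, $|\beta Y_e|\le1$, and $\mathbb EY_e^2\le2\Delta c_eq_e$. Thus
$$\mathbb Ee^{\beta Y_e}\le\exp(\beta^2\,\mathbb EY_e^2)\le\exp(\beta\epsilon c_eq_e/4).$$
It follows that $\exp(\beta\sum_ec_eq_eX_e)$ is a supermartingale over the calls. The value exceeds $16\Delta k/\epsilon$ with probability at most $e^{-2k}$. Finally, $\sum_{k\ge L}2^ke^{-2k}\le\zeta$. ∎

### Proof of Lemma 4

**(a)** Let $xy$ be an edge of $g_i$. We have $x\in S$ and $y\notin S$ exactly when $(i,y)\in Q_J$ and $(i,x)\notin Q_J$. So $Q_J$ identifies every edge of $G_J$ that crosses the cut, together with its orientation. This determines $S$ on each component that contains such an edge.

**(b)** The set $S\setminus Z$ consists of the seeds in split components. Part (a) recovers it, and it is empty if $Q_J$ is empty. Also
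$$\mathbb E|S_1|\le4\sum_{v\notin S}\Big(1-e^{-\sum_{x\in S}q_{xv}/2}\Big)\le4\sigma.$$
Since $J=O(\tau/\eta)$, the bound on $\mathbb Ek_A$ follows.

**(c)** Let $r$ denote the rates of the admissible network, and $r(S,P)$ the total rate from $S$ to $P$. For $x\in S$, put $\delta_x=h(V\setminus Z,x)$ if $x\in Z$, and $\delta_x=0$ otherwise.

Every node outside $Z$ is connected to $V\setminus S$ in $G_J$. By domination, $\delta_x$ is at most the conditional probability that $x\in Z_j\setminus Z_{j+1}$. These events are disjoint for different $j$, and $j$ is uniform on at least $1/\eta$ values. Hence $\mathbb E\delta_x\le\eta$.

Sample the admissible network, independently of $A$. Let $P$ be the set of nodes that reach $t$ by a path inside $V\setminus S$. Conditioning on $P$ affects only the arcs from $V\setminus S$ into $P$. In particular,
$$h(S,t)=\mathbb E\big[1-e^{-r(S,P)}\big].$$

Now condition on $Z$ as well. Every arc from $Z$ to $V\setminus S$ has $\tau_e>\tau$, so its rate is $(1+s\epsilon)q_e$. Consider the event that $S_1$ meets $P$ or a live arc leads from $S\setminus Z$ to $P$. It has probability exactly $1-e^{-r(S,P)}$, and it implies that $A$ reaches $t$. This proves the lower bound.

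Suppose that this event fails and $A$ still reaches $t$. The first arc of the path that enters $P$ must leave some $x\in Z$. The earlier part of the path leads from $V\setminus Z$ to $x$ along arcs with heads outside $P$. By independence, this happens with probability at most
$$e^{-r(S,P)}\sum_{x\in S}r(\{x\},P)\,\delta_x.$$
Averaging over $Z$ gives at most $\eta\,r(S,P)e^{-r(S,P)}\le\eta(1-e^{-r(S,P)})$. ∎

### Proof of Lemma 5

For each outcome of the pilot graphs, the names described below define an assignment of tests to strings. This assignment does not depend on $S$. By Lemmas 2 and 3 and Markov's inequality, with probability at least $1-2\sqrt\zeta$ the coins of the pass have two properties:

- The sum of all errors $r_t$ is negligible.
- The conclusion of Lemma 3 fails with probability at most $\sqrt\zeta$ over the pilot graphs.

Fix such coins. Then fix any $S$, and assume as before that $\sigma=F_{q/2}(S)\ge1/(3U)$. From now on, expectations are over the pilot graphs, the surrogate $A$, and a sample of targets introduced below.

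Let $h_i$ refer to the hybrid after $i$ calls, and put
$$h_t^*=\max_{0\le i\le n}h_i(A,t),\qquad H=\sum_{t\notin S}h_t^*.$$
We first bound the error in terms of $H$, and then use that bound to control $H$ itself.

**Windows.** Let $z\in\{0,2\}\cup\{2^{-k}:0\le k\le2L\}$. Let $i_z(t)$ be the least $i$ with $h_i(A,t)\ge z$, or $n$ if there is none. The *window* of $t$ consists of the calls $i\le i_z(t)$ if $s=+1$, and of the calls $i>i_z(t)$ if $s=-1$. Given $A$ and $z$, membership of a call in the window is known before its coins. Define
$$\Gamma_z=\sum_{t\notin S}\ \sum_{i\text{ in the window of }t}s\big(h_i(A,t)-h_{i-1}(A,t)\big).$$
We claim that
$$\mathbb E\Gamma_z\le\eta(\sigma+\mathbb EH).\tag{8}$$

By (3), up to a negligible term, $\Gamma_z$ is at most the sum of $b_{e,t}(A)q_eX_e$ over the *relevant* pairs $(e,t)$. These are the pairs with $t\notin S$ for which the call containing $e$ lies in the window of $t$. We split this sum according to whether $t$ is sharp for $e$.

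Every sum considered below has absolute value at most $2n^3$, so events of negligible probability contribute negligibly. All the sums vanish when $A=\emptyset$. When $A\ne\emptyset$, Lemma 4(b) lets us name $A$, $z$ and a constant number of other parameters with $O(Lk_A)$ bits.

**Targets that are not sharp.** Let $p_t$ be $\min\{1,\tau(3h_t^*+n\zeta)\}$, rounded up to a power of two. Form a set $T'$ by keeping each $t\notin S$ independently with probability $p_t$. Put
$$c_e=\sum b_{e,t}(A)/p_t,$$
where the sum is over the $t\in T'$ for which $(e,t)$ is relevant and not sharp. The mean of $\sum_ec_eq_eX_e$ over $T'$ is the sum we wish to bound.

These coefficients define a test with a name of $O(L(k_A+|T'|))$ bits. Although $p_t$ was chosen using the whole pass, the name lists $T'$ and its values $p_t$ explicitly. The named test therefore does not look ahead.

Each term $a_{e,t}/p_t$ is at most $1/(\lambda\tau)$. This follows from Lemma 2(b) when $p_t<1$, and from Lemma 2(a) when $p_t=1$. By Lemma 2(a), the sampled terms also have total mean at most $1/(\lambda\tau)$. A Chernoff bound gives $c_eq_e/\pi_e\le4L/(\lambda\tau)$ for all $e$, except with negligible probability.

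Apply Lemma 3 with this bound $\Delta$. Since $\mathbb E|T'|\le6\tau\,\mathbb EH+2\tau n^2\zeta$, the expected contribution is, up to negligible terms, at most
$$O\Big(\frac{L^2}{\epsilon\lambda\tau}\Big)\big(\mathbb Ek_A+\tau\,\mathbb EH\big)=O\Big(\frac{L^2}{\epsilon\lambda\eta}\Big)(\sigma+\mathbb EH).\tag{9}$$

**Sharp targets.** Pairs with $b_{e,t}(A)\le2\zeta$ contribute negligibly. Group the others by the power of two $y\in[\zeta,1)$ with $y<b_{e,t}(A)\le2y$.

For a given $y$, put $J_y=J+4\lceil L/y\rceil$. Let $T_y$ be the set of nodes outside $S$ that are connected to $A$ in $G_{J_y}$. If $t$ occurs in group $y$, then Lemma 2(c) and domination apply. Each new block of four pilot graphs connects $t$ to $A$ with probability more than $y$. So, except with probability $n\zeta$, the set $T_y$ contains every target of the group.

The set $T_y$ is determined by $A$ and $Q_{J_y}$. On split components, this is Lemma 4(a). An unsplit component that meets $A$ cannot meet $S\setminus Z$, so it meets $S_1$ and lies outside $S$.

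Replacing the condition $t\notin S$ by $t\in T_y$ thus turns group $y$ into a test. Its name has $O(L(k_A+|Q_{J_y}|))$ bits, which is $O(L(\tau/\eta+L/y)\sigma)$ in expectation. Each arc has at most $B$ sharp targets, so Lemma 2(a) gives the bound $\Delta=2y/(\lambda\tau)$. By Lemma 3, the expected contribution of all groups is, up to negligible terms, at most
$$\sum_yO\Big(\frac{Ly}{\epsilon\lambda\tau}\Big)\Big(\frac\tau\eta+\frac Ly\Big)\sigma=O\Big(\frac L{\epsilon\lambda\eta}\Big)\sigma.\tag{10}$$

Since $\lambda=c'L^2/(\epsilon\eta^2)$, the bounds (9) and (10) prove (8).

**Removing $H$.** Let $\Phi_i=\mathbb E\sum_{t\notin S}h_i(A,t)$. Put $\Lambda=\Phi_0$ if $s=+1$, and $\Lambda=\Phi_n$ if $s=-1$. In both cases the windows telescope:
$$\mathbb E\sum_{t\notin S}h_{i_z(t)}(A,t)=\Lambda+\mathbb E\Gamma_z.\tag{11}$$

If $h_t^*\ge\zeta$, some threshold $z=2^{-k}$ satisfies $z\le h_t^*<2z$, and then $h_t^*\le2h_{i_z(t)}(A,t)$. Summing (11) over these at most $3L$ thresholds and using (8), we get
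$$\mathbb EH\le6L\big(\Lambda+\eta\sigma+\eta\,\mathbb EH\big)+\sigma.$$
As $6L\eta\le1/2$, this gives $\mathbb EH\le12L\Lambda+3\sigma$. Hence $\mathbb E\Gamma_z\le12L\eta\Lambda+4\eta\sigma$ for every $z$.

For $s=+1$, take $z=2$ in (11), which yields $\Phi_n\le(1+12L\eta)\Phi_0+4\eta\sigma$. For $s=-1$, take $z=0$, which yields the same inequality with $\Phi_0$ and $\Phi_n$ interchanged. By Lemma 4(c), $F_i(S)\le\Phi_i\le(1+\eta)F_i(S)$ for $i\in\{0,n\}$, and the lemma follows. ∎

### Proof of Theorem 2

Put $a=\lceil400\alpha^2\rceil$ and fix a small constant $\delta>0$.

**A family of matchings.** We build a bipartite graph between a set $Y$ of $T$ *hubs* and a set $X$ of at most $T^{1+\delta}$ *groups*. It is a disjoint union of matchings $\mathcal M_z$, with at least $T^{2-\delta}$ edges in total. For each $z$ there will be a set $\Sigma_z$ of at most $|\mathcal M_z|/a$ hubs with the following property:

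> Every edge at a group matched by $\mathcal M_z$ either belongs to $\mathcal M_z$ or ends in $\Sigma_z$.

Let $Y=\{1,\dots,m\}^d$ and $T=m^d$, where $m$ is a large constant and $d\to\infty$. Choose a constant integer $\kappa$ with $\sum_{i\ge\kappa}e^{-i/m^2}\le1/a$. Color $Y$ greedily with at most $(2d+1)^\kappa$ colors, so that distinct hubs of one color have squared distance at least $\kappa$.

For $z\in Y$, let $N_z(R)$ count the hubs at squared distance $R$ from $z$. Let $R_z$ maximize $N_z(R)e^{-R/m^2}$. The matching $\mathcal M_z$ joins each hub $y$ with $\|y-z\|^2=R_z$ to the group
$$(y+z,\ R_z,\ \mathrm{color}(y)).$$
An edge determines $z$, so the matchings are disjoint. Moreover,
$$|\mathcal M_z|\ge\frac{e^{-d}\,T}{dm^2},\qquad|X|\le2^dT\cdot dm^2(2d+1)^\kappa.$$
For large $m$ and $d$, these give the required sizes.

Suppose the group above has another neighbor $y'$. Then $y'$ has the color of $y$, and $\|2y'-y-z\|^2=R_z$. By the parallelogram law,
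$$\|y'-z\|^2=R_z-\|y'-y\|^2\le R_z-\kappa.$$
Let $\Sigma_z$ be the set of hubs within squared distance $R_z-\kappa$ of $z$. The choice of $R_z$ gives $N_z(R_z-i)\le e^{-i/m^2}N_z(R_z)$, and hence $|\Sigma_z|\le|\mathcal M_z|/a$.

**The networks.** Replace each group by $b$ nodes, where $b$ is chosen below. Make each hub the center of a star with $W=ab$ nodes and rate 1. Each edge of the bipartite graph yields $b$ possible node–hub edges of rate $1/b$. A string of $\ell\ge bT^{2-\delta}$ bits selects which are present.

Take two strings of the packing from Section 2.3. For some $z$, at least $b|\mathcal M_z|/8$ positions of $\mathcal M_z$ are present in $q$ and absent in $q'$. Let $S$ be the set of group nodes at these positions.

A hub with $j\le b$ such positions is activated in $q/2$ with probability at least $j/(3b)$. Therefore
$$I_{q/2}(S)\ge W|\mathcal M_z|/72.$$
In $q'$, every hub adjacent to $S$ lies in $\Sigma_z$. In both cases below we show that
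$$I_{2q'}(S)\le|S|+4W|\Sigma_z|\le5W|\mathcal M_z|/a.\tag{12}$$
This gives (1) for $I$, so $\Omega(bT^{2-\delta})$ bits are needed.

**Directed case.** Orient the edges from group nodes to hubs and from hubs to leaves. Then (12) is immediate. Let $T$ be the largest power of $m$ with $T^{1+\delta}\le\sqrt M/(4a)$, and let $b=\lfloor n/(4aT^{1+\delta})\rfloor\ge1$. There are at most $n/2$ nodes, and the total probability is at most $|X|T+TW\le M$. The lower bound is $\Omega(nT^{1-2\delta})=nM^{1/2-O(\delta)}$.

**Undirected case.** Take $b=8\lceil T^{2+\delta}\rceil$. In $2q'$, the expected number of live two-edge paths from a hub to other hubs is at most $b|X|\cdot T\cdot(2/b)^2\le1/2$. Counting simple paths from $\Sigma_z$, at most $2|\Sigma_z|$ hubs are activated in expectation. By the same count, at most $4|X||\Sigma_z|\le2W|\Sigma_z|$ group nodes outside $S$ are activated in expectation. This proves (12). There are $O(T^{3+2\delta})$ nodes, and the lower bound is $\Omega(T^4)=n^{4/3-O(\delta)}$.

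In both cases, pad the network with isolated nodes and let $\delta$ tend to zero. ∎
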